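\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\wP}{\widehat{P}}

\title{The closest product chain from a single identity,\\
with applications to time reversal and factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi, Wang and Wolfer showed that the tensor product of the marginal chains of
a multivariate Markov chain is its unique closest product chain in
Kullback--Leibler divergence. Their theorem includes a Pythagorean identity
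and a bisection property under time reversal. This note obtains the whole
theorem from one identity, the additivity of the expected logarithmic loss of
a product chain. The proof has no case distinction for vanishing transition
probabilities. It needs no chain rule for product kernels and no lemma on
reversing a divergence or a marginal chain. It also gives the bisection
property for every positive stationary distribution, where the original
requires one of product form. The versions for partitions and cliques follow
at once. Finally, an example shows that a separate claim of those authors, a
speedup of the swapping algorithm, fails as stated.
\end{abstract}

\noindent\textbf{Key words.} Markov chains, Kullback--Leibler divergence,
information projection, Pythagorean identity, time reversal, stochastic
interaction

\smallskip
\noindent\textbf{MSC codes.} 60J10, 94A15, 94A17

\section{Introduction}

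Suppose that a pair of finitely valued random variables $(U,V)$ is modelled by
a product distribution $\mu\otimes\nu$. The expected logarithmic loss of the
model is
\[
 \E[-\ln(\mu\otimes\nu)(U,V)]=\E[-\ln\mu(U)]+\E[-\ln\nu(V)].
\]
The two factors can therefore be fitted separately, and the best choices are
the laws of $U$ and $V$. This is a textbook way to see that mutual information
is the Kullback--Leibler (KL) divergence to the nearest product distribution.

For Markov chains, let $P$ be a transition matrix and $\pi$ a positive
distribution on a finite space $\X=\X^{(1)}\times\dots\times\X^{(d)}$. Choi,
Wang and Wolfer \cite{CWW} study the distance to independence
\[
 \I^\pi(P)=\min_{L_1,\dots,L_d}D^\pi_{KL}(P\,\|\otimes_{i=1}^dL_i),
\]
where $L_i$ ranges over the transition matrices on $\X^{(i)}$. Their central
result \cite[Theorem 2.9]{CWW} identifies the unique minimizer and gives a
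Pythagorean identity in two forms. It also states that $\I^\pi(P)$ is unchanged
by time reversal when $\pi$ is stationary and of product form.

The purpose of this note is to give a simpler proof of that theorem in full.
We apply the additivity above to one step of the chain. The resulting
identity, \eqref{eq:key} below, is read three times: for $P$, for the product
of its marginal chains, and for its time reversal. The original proof is
already elementary, and the gain lies in removing its case distinctions and
its auxiliary results on product kernels and reversal. Remark
\ref{rk:compare} lists them. The product assumption on $\pi$ goes away with
them.

Note that the ingredients are not new. Splitting a log-likelihood over the
factors of a model is classical; see for instance Chow and Liu \cite{CL}. The
quantity $\I^\pi(P)$ is the \emph{stochastic interaction} of Ay \cite{Ay}. Its
minimizer and the entropy formula \eqref{eq:entropy} are known in that
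literature \cite{Ay,OTA,ATO}. We follow the account of Amari, Tsuchiya and
Oizumi \cite[Section 3.2]{ATO}, who derive both from the projection theorem
for exponential families, using mixed coordinates. For stationary chains the
entropy formula also appears in \cite[Section 2.6]{CWW} and in \cite{LC},
where it is used after the projection has been identified. Here that formula
comes out of the same line as the Pythagorean identity, and the remaining
assertions become substitutions.

\subsection{Organization of the paper}

Section \ref{sec:main} fixes the notation. The theorem and its proof are in
Section \ref{sec:closest}, and Section \ref{sec:factor} deduces the versions
for partitions and cliques. Section \ref{sec:swap} is independent of the rest
and explains why we do not reprove the speedup of the swapping algorithm
claimed in \cite{CWW}.

\section{Logarithmic loss and information projections of Markov chains}
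\label{sec:main}

All state spaces are finite, and $\pi$ is always a probability mass with
$\min_x\pi(x)>0$. We write $\cL(\X)$ for the transition matrices on $\X$, and
$\llbracket d\rrbracket=\{1,\dots,d\}$. If $\pi P=\pi$, the time reversal of
$P$ is $P^*(x,y)=\pi(y)P(y,x)/\pi(x)$. Shannon entropy is denoted by $H$, and
$H(V|U):=H(U,V)-H(U)$. All entropies are finite. We set $-\ln0=+\infty$.

\begin{definition}[Steps and KL divergence]
A \emph{step of $P$ from $\pi$} is a random pair $(X,Y)$ with
$\mathbb P(X=x,Y=y)=\pi(x)P(x,y)$. For $P,L\in\cL(\X)$, put
\[
 D^\pi_{KL}(P\|L):=\sum_{x,y:\,P(x,y)>0}\pi(x)P(x,y)\ln\frac{P(x,y)}{L(x,y)}
 \in(-\infty,+\infty].
\]
\end{definition}

We use two standard facts, and include their proofs.

\begin{proposition}\label{prop:basic}
Let $P,L\in\cL(\X)$ and let $(X,Y)$ be a step of $P$ from $\pi$.
\begin{enumerate}
\item (Logarithmic loss)
\begin{equation}\label{eq:loss}
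 \E[-\ln L(X,Y)]=H(Y|X)+D^\pi_{KL}(P\|L).
\end{equation}
\item (Gibbs' inequality) $D^\pi_{KL}(P\|L)\ge0$, with equality if and only if
$L=P$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first item restates the definition, since $H(Y|X)=\E[-\ln P(X,Y)]$. For
the second, let $p$ and $q$ be corresponding rows of $P$ and $L$. As
$-\ln t\ge1-t$, with equality only at $t=1$, we have
$\sum_{p>0}p\ln(p/q)\ge\sum_{p>0}(p-q)\ge0$. Equality forces $q=p$ on the
support of $p$, and hence everywhere.
\end{proof}

\subsection{The closest product chain and its Pythagorean identity}
\label{sec:closest}

From now on $\X=\X^{(1)}\times\dots\times\X^{(d)}$ and $x=(x^1,\dots,x^d)$. The
product of matrices $L_i\in\cL(\X^{(i)})$ is
$(\otimes_{i=1}^dL_i)(x,y)=\prod_{i=1}^dL_i(x^i,y^i)$.

\begin{definition}[Marginal chains {\cite[Definition 2.8]{CWW}}]
\label{def:marginal}
Let $(X,Y)$ be a step of $P$ from $\pi$. For $i\in\llbracket d\rrbracket$, let
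$\pi^{(i)}$ be the law of $X^i$, and put
\[
 P^{(i)}_\pi(a,b):=\mathbb P(Y^i=b\mid X^i=a),
 \qquad \wP:=\otimes_{i=1}^dP^{(i)}_\pi .
\]
Thus $\pi^{(i)}$ is positive, and $(X^i,Y^i)$ is a step of $P^{(i)}_\pi$ from
$\pi^{(i)}$.
\end{definition}

The following is \cite[Theorem 2.9]{CWW}, without the hypothesis in its second
item that $\pi$ is a product.

\begin{theorem}\label{thm:main}
Let $P\in\cL(\X)$ and $L_i\in\cL(\X^{(i)})$ for $i\in\llbracket d\rrbracket$.
\begin{enumerate}
\item (Pythagorean identity) In $[0,+\infty]$,
\begin{align}
 D^\pi_{KL}(P\,\|\otimes_{i=1}^dL_i)
 &=D^\pi_{KL}(P\|\wP)+D^\pi_{KL}(\wP\,\|\otimes_{i=1}^dL_i)\label{eq:py1}\\
 &=D^\pi_{KL}(P\|\wP)+\sum_{i=1}^dD^{\pi^{(i)}}_{KL}(P^{(i)}_\pi\|L_i).
 \label{eq:py2}
\end{align}
Moreover, $\wP$ is the unique closest product chain, so that
$\I^\pi(P)=D^\pi_{KL}(P\|\wP)$.
\item (Bisection property) If $\pi P=\pi$, then $\I^\pi(P)=\I^\pi(P^*)$.
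\end{enumerate}
\end{theorem}

\begin{proof}
Let $(X,Y)$ be a step of $P$ from $\pi$. In $[0,+\infty]$ we have
$-\ln(\otimes_iL_i)(X,Y)=\sum_i-\ln L_i(X^i,Y^i)$. Take expectations and use
\eqref{eq:loss} on each term:
\begin{equation}\label{eq:key}
 D^\pi_{KL}(P\,\|\otimes_{i=1}^dL_i)
 =\Big(\sum_{i=1}^dH(Y^i|X^i)-H(Y|X)\Big)
 +\sum_{i=1}^dD^{\pi^{(i)}}_{KL}(P^{(i)}_\pi\|L_i).
\end{equation}

The bracket is finite and does not involve the $L_i$. By Gibbs' inequality, the
last sum is non-negative and vanishes exactly when $L_i=P^{(i)}_\pi$ for all
$i$. So $\wP$ is the unique minimizer and
\begin{equation}\label{eq:entropy}
 \I^\pi(P)=D^\pi_{KL}(P\|\wP)=\sum_{i=1}^dH(Y^i|X^i)-H(Y|X),
\end{equation}
which turns \eqref{eq:key} into \eqref{eq:py2}.

Under $\wP$, coordinate $i$ moves by $P^{(i)}_\pi$ whatever the other
coordinates are, so $\wP$ has the same marginal chains as $P$. Hence
\eqref{eq:py2} for $\wP$ reads
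$D^\pi_{KL}(\wP\,\|\otimes_iL_i)=0+\sum_iD^{\pi^{(i)}}_{KL}(P^{(i)}_\pi\|L_i)$.
This gives \eqref{eq:py1}.

If $\pi P=\pi$, then $(Y,X)$ is a step of $P^*$ from $\pi$. As $X$ and $Y$ have
the same law, $H(X)=H(Y)$ and $H(X^i)=H(Y^i)$. Exchanging $X$ and $Y$ therefore
changes none of the conditional entropies in \eqref{eq:entropy}, and
$\I^\pi(P^*)=\I^\pi(P)$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]\label{rk:compare}
This proof and that of \cite{CWW} both split the logarithm of a product, and
both use Gibbs' inequality. The latter cannot be avoided, since for $d=1$ it is
the uniqueness assertion itself. The following parts of the argument in
\cite{CWW} are no longer needed.
\begin{enumerate}
\item \emph{The separate case in which $\otimes_iL_i$ forbids a transition of
$P$.} Here the losses are non-negative and only a finite entropy is
subtracted, so \eqref{eq:key} includes that case.
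\item \emph{The chain rule for two product kernels}
\cite[Proposition 2.3(3)]{CWW}, which links \eqref{eq:py1} to \eqref{eq:py2}.
There it has its own computation and its own case distinction. It is stated
only for product $\pi$, although the computation extends. Here the required
equality is an instance of \eqref{eq:py2}, for every $\pi$.
\item \emph{The invariance of the divergence when both chains are reversed}
\cite[Proposition 2.3(5)]{CWW}, whose proof is referred there to earlier work.
\item \emph{The commutation of time reversal with taking marginal chains.}
\end{enumerate}
The last two steps compare $P^*$ with the reversal of $\wP$, and the product
assumption ensures that $\wP$ is $\pi$-stationary. In general it is not: if
every row of $P$ is $\pi$, then every row of $\wP$ is $\otimes_i\pi^{(i)}$. Our
proof never reverses $\wP$.

Compared with the derivation in \cite{ATO}, the proof uses no exponential
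family, dual coordinates or general projection theorem, and it allows zero
entries in every transition matrix.
\end{remark}

\subsection{Factorizations along partitions and cliques}\label{sec:factor}

For $S\subseteq\llbracket d\rrbracket$ write $x^{(S)}=(x^j)_{j\in S}$, and let
$\X^{(S)}$ be the set of these vectors. Define $\pi^{(S)}$ and $P^{(S)}_\pi$ as
in Definition \ref{def:marginal}, with $(X^{(S)},Y^{(S)})$ in place of
$(X^i,Y^i)$. The Pythagorean identity for a partition of
$\llbracket d\rrbracket$ \cite[Section 2.3]{CWW} is Theorem \ref{thm:main} with
each block regarded as one coordinate. The bisection property thus holds for
partitions too.

Now let $C_1,\dots,C_n$ be possibly overlapping sets that cover
$\llbracket d\rrbracket$, such as cliques of a graph. For
$L_i\in\cL(\X^{(C_i)})$, put
\[
 Z_L(x):=\sum_{y\in\X}\prod_{i=1}^nL_i(x^{(C_i)},y^{(C_i)}),\qquad
 M_L(x,y):=\frac{1}{Z_L(x)}\prod_{i=1}^nL_i(x^{(C_i)},y^{(C_i)}),
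\]
where we assume that $Z_L>0$. Write $Z_P$ and $M_P$ for the choice
$L_i=P^{(C_i)}_\pi$. Then $Z_P(x)>0$, because any $y$ with $P(x,y)>0$
contributes a positive term.

\begin{corollary}[Pythagorean identity with a remainder]
We have
\[
 D^\pi_{KL}(P\|M_L)=D^\pi_{KL}(P\|M_P)
 +\sum_{i=1}^nD^{\pi^{(C_i)}}_{KL}(P^{(C_i)}_\pi\|L_i)
 +\sum_{x\in\X}\pi(x)\ln\frac{Z_L(x)}{Z_P(x)}.
\]
\end{corollary}

\begin{remark}
If $Z_L\ge Z_P$, dropping the last term gives the Pythagorean inequality of
\cite[Section 2.4]{CWW}. By Gibbs' inequality, $M_P$ is then the unique closest
matrix among such $M_L$.
\end{remark}

\begin{proof}
Taking the expectation of $-\ln M_L(X,Y)$ and using \eqref{eq:loss} gives
\[
 H(Y|X)+D^\pi_{KL}(P\|M_L)
 =\sum_{i=1}^n\Big(H(Y^{(C_i)}|X^{(C_i)})
 +D^{\pi^{(C_i)}}_{KL}(P^{(C_i)}_\pi\|L_i)\Big)+\E[\ln Z_L(X)].
\]
Subtract the same equation for $L_i=P^{(C_i)}_\pi$, in which every term is
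finite.
\end{proof}

\section{A limitation of the projection sampler for the swapping algorithm}
\label{sec:swap}

As an application, \cite[Section 3.2]{CWW} considers the swapping chain
$P_{sw}$ with $d\ge2$ temperatures on $(\{0,1\}^N)^d$. With probability $1/2$,
this chain proposes to flip one uniformly chosen bit among the $dN$ bits.
Otherwise it proposes to exchange a uniformly chosen pair of adjacent
coordinates. Proposals are accepted by the Metropolis rule for an energy
function $\mathcal H$. The projection sampler $P^{(-1)}_{sw}$ is the marginal
chain on the coordinates $2,\dots,d$, taken under the stationary distribution.

For a reversible chain with stationary step $(X,Y)$, let $\gamma$ denote the
spectral gap, that is, the minimum of
$\frac12\E[(f(X)-f(Y))^2]/\operatorname{Var}f(X)$ over non-constant $f$. The
first inequality of \cite[Corollary 3.4]{CWW} implies that
\begin{equation}\label{eq:claim}
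 \gamma(P^{(-1)}_{sw})/\gamma(P_{sw})\ge\tfrac32\,d(N+1)
\end{equation}
for every $\mathcal H$. It is deduced from the decomposition theorem of
\cite{JSTV}. That theorem bounds the gap of the full chain from below, whereas
\eqref{eq:claim} needs a bound from above. The next example shows that
\eqref{eq:claim} fails. It does not affect Theorem \ref{thm:main}, and it does
not rule out a speedup for particular energies.

\begin{proposition}[A bounded speedup for constant energy]
If $\mathcal H$ is constant, then
\[
 \frac{\gamma(P^{(-1)}_{sw})}{\gamma(P_{sw})}\le1+\frac{dN}{2(d-1)^2}.
\]
In particular, the ratio is at most $3$ whenever $d=N\ge2$.
\end{proposition}

\begin{proof}
The stationary distribution is uniform and every proposal is accepted. The
simple random walk on $\{0,1\}^{dN}$ has eigenvalues $1-2k/(dN)$ for
$0\le k\le dN$, so its gap is $2/(dN)$. Since $P_{sw}$ follows this walk with
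probability $1/2$, we get $\gamma(P_{sw})\ge1/(dN)$.

Let $\chi(u)=(-1)^{u_1}$ for $u\in\{0,1\}^N$, and let
$f(x)=\sum_{i=2}^d\chi(x^i)$, which has variance $d-1$. As $f$ does not depend
on $x^1$, its Rayleigh quotient for $P^{(-1)}_{sw}$ can be computed from a
stationary step of $P_{sw}$. In such a step $f$ changes, by $\pm2$, in exactly
two situations:
\begin{itemize}
\item the first bit of one of $x^2,\dots,x^d$ is flipped, which has probability
$(d-1)/(2dN)$;
\item $x^1$ and $x^2$ are exchanged and their first bits differ, which has
probability $1/(4(d-1))$.
\end{itemize}
Therefore
\[
 \gamma(P^{(-1)}_{sw})
 \le\frac{2}{d-1}\Big(\frac{d-1}{2dN}+\frac1{4(d-1)}\Big)
 =\frac1{dN}+\frac1{2(d-1)^2}.
\]
Dividing by $\gamma(P_{sw})\ge1/(dN)$ completes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ATO} S.~Amari, N.~Tsuchiya, and M.~Oizumi, \emph{Geometry of
information integration}, arXiv:1709.02050, 2017.

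\bibitem{Ay} N.~Ay, \emph{Information geometry on complexity and stochastic
interaction}, Entropy, 17 (2015), pp.~2432--2458. First circulated as MPI MIS
Preprint 95, 2001.

\bibitem{CWW} M.~C.~H. Choi, Y.~Wang, and G.~Wolfer, \emph{Geometry and
factorization of multivariate Markov chains with applications to MCMC
acceleration and approximate inference}, arXiv:2404.12589. Numbering refers to
the revised version with this title.

\bibitem{CL} C.~K. Chow and C.~N. Liu, \emph{Approximating discrete probability
distributions with dependence trees}, IEEE Trans. Inform. Theory, 14 (1968),
pp.~462--467.

\bibitem{JSTV} M.~Jerrum, J.-B. Son, P.~Tetali, and E.~Vigoda, \emph{Elementary
bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains},
Ann. Appl. Probab., 14 (2004), pp.~1741--1765.

\bibitem{LC} Z.~Lai and M.~C.~H. Choi, \emph{Information-theoretic coordinate
subset and partition selection of multivariate Markov chains via submodular
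optimization}, arXiv:2503.23340, 2025.

\bibitem{OTA} M.~Oizumi, N.~Tsuchiya, and S.~Amari, \emph{Unified framework for
information integration based on information geometry}, Proc. Natl. Acad. Sci.
USA, 113 (2016), pp.~14817--14822.

\end{thebibliography}
\end{document}
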